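# A Short Proof of the Rank-k Error Bound for Multi-Scale Spectral Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The MSEIGS method of Si, Shin, Dhillon and Parlett approximates the dominant eigenpairs of a graph by running block Lanczos from the eigenvectors of its clusters. Its main guarantee bounds the rank-$k$ error by $2(\sec\theta)^{1/(q+1)}$ times the optimum, where $\theta$ is the largest angle between the starting and dominant subspaces and $q$ counts iterations. We give a short proof of this guarantee, with $5/3$ in place of $2$. The proof consists of one chain of inequalities for a vector orthogonal to the Krylov subspace and one expansion of a quadratic form. It needs no matrix inverse, oblique projector or structural bound from randomized linear algebra. It also covers the truncation to rank $k$, which the original argument omits. The accompanying bound in terms of between-cluster edges is false as printed, and we prove its corrected form.

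## 1 Introduction

An iterative eigensolver benefits from a good starting subspace, and for a clustered graph such a subspace is cheap to find. MSEIGS [10] computes eigenvectors within each cluster, collects the $k$ dominant ones in a matrix $\Omega$, and runs block Lanczos on the adjacency matrix $A$ from $\Omega$. Its analysis first bounds the angle $\theta$ between $\Omega$ and the dominant subspace of $A$ [10, Theorem 3.1]. The main result [10, Theorem 3.3] then converts this angle into a bound on the error of the computed rank-$k$ approximation. That proof imports four lemmas from Halko, Martinsson and Tropp [5], one of which is the main deterministic theorem of their paper.

Our observation is that this machinery can be bypassed. If $x$ is orthogonal to $A^m\Omega$, then $A^mx$ is orthogonal to $\Omega$. At least a fraction $\cos^2\theta$ of the squared length of $A^mx$ must therefore lie outside the dominant subspace, where $A$ is small. Hence $A^mx$ is short, and by convexity so is $Ax$. Expanding the quadratic form of the error finishes the proof. Beyond the spectral theorem and the Cauchy–Schwarz and Jensen inequalities, we use only the optimality of a truncated eigendecomposition.

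Section 2 discusses earlier proofs, and Section 3 states the results. Section 4 compares the proofs and settles two points about the wording of the original theorem. We conclude in Section 5. The Appendix contains the proofs, with the main one in Appendix 6.2.

## 2 Related Work

Let $P$ be the orthogonal projector onto the computed subspace. Most analyses bound the one-sided error $\|(I-P)A\|_2$ through a *structural bound* involving the pseudoinverse of a block of the starting matrix; see [4] for a recent survey. The version used in [10] is [5, Theorem 9.1], whose proof writes a projector in block form and estimates it in the semidefinite order. The shortest proof we know of the required case is by Boutsidis, Drineas and Magdon-Ismail [1, Lemma 3.1]. They construct an oblique projector $\Pi$ and invoke the inequality $\|I-\Pi\|_2\le\|\Pi\|_2$, which is a theorem in its own right [11]. Other approaches reduce to a worst-case matrix [13] or use regularized spectral approximation [2].

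Closest in spirit is Liberty's note [6], which also starts from a unit vector orthogonal to the computed subspace. It then inverts a block of the starting matrix and bounds the leading coordinates of that vector one at a time. This gives one-sided relative error $1+\varepsilon$ after $O(\varepsilon^{-1}\log(n/\varepsilon))$ iterations from a Gaussian start. We instead apply the definition of $\theta$ to the whole vector $A^mx$, which avoids the inversion and gives the dimension-free factor needed here.

Two other ingredients of our proof are known. Passing from a power of $A$ back to $A$ by Jensen's inequality is the idea of [5, Proposition 8.6]. Bounding the cost of truncation by the optimal error of $A$ appears, for one-sided approximations, in [5, Theorem 9.3] and [1, Lemma 2.3]. The truncated two-sided approximation is analyzed in the Frobenius norm in [9]. Chebyshev polynomials yield faster rates for block Krylov methods [8, 12], a direction we do not pursue.

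## 3 Error Bounds for Multi-Scale Spectral Decomposition

Let $A$ be a real symmetric $n\times n$ matrix, possibly indefinite, with orthonormal eigenvectors $u_1,\dots,u_n$ and eigenvalues ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Fix $1\le k<n$ and put

$$U_k=[u_1,\dots,u_k],\qquad \Sigma_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\qquad A_k=U_k\Sigma_kU_k^T,\qquad \sigma=\|A-A_k\|_2=|\lambda_{k+1}|.$$

We use the Eckart–Young–Mirsky theorem [7] in the following form: keeping $k$ eigenpairs of largest magnitude of a symmetric matrix gives a best spectral-norm approximation of rank at most $k$.

Let $\Omega$ be an $n\times k$ matrix with orthonormal columns, and let $R=I-\Omega\Omega^T$. The principal angles $\Theta=\Theta(\Omega,U_k)$ are the arccosines of the singular values of $\Omega^TU_k$, and $\theta$ is the largest of them. Since $(RU_k)^T(RU_k)=I-(\Omega^TU_k)^T(\Omega^TU_k)$, their sines are the singular values of $RU_k$. Thus

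$$\|RU_k\|_2=\sin\theta,\qquad \|RU_k\|_F=\|\sin\Theta\|_F. \tag{1}$$

### 3.1 The starting subspace

**Divide Step:** A partition of the vertices gives $A=D+\Delta$, where $D$ holds the diagonal blocks and $\Delta$ the edges between clusters. MSEIGS takes $k$ dominant eigenvectors of $D$ as the columns of $\Omega$.

**Theorem 3.1** (Davis–Kahan [3]). *For this $\Omega$, suppose that the other $n-k$ eigenvalues of $D$ lie in $[\alpha,\beta]$, and that none of $\lambda_1,\dots,\lambda_k$ lies in $(\alpha-\eta,\beta+\eta)$, where $\eta>0$. Then*

$$\|\sin\Theta\|_2\le\frac{\|\Delta\|_2}{\eta},\qquad \|\sin\Theta\|_F\le\frac{\|\Delta\|_F}{\eta}.$$

This implies [10, Theorem 3.1], whose Frobenius bound has an extra factor $\sqrt k$. Appendix 6.1 includes the classical proof to keep the analysis self-contained, and we claim no novelty for it.

### 3.2 The rank-k approximation

**Conquer Step:** As in [10, Appendix 6.3], the subspace associated with $q\ge0$ iterations of block Lanczos is

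$$\mathcal K=\operatorname{range}[\Omega,A\Omega,\dots,A^{q+1}\Omega]. \tag{2}$$

Let $P$ be the orthogonal projector onto $\mathcal K$. The Ritz pairs are the eigenpairs of $PAP$ restricted to $\mathcal K$. The algorithm keeps $k$ pairs of largest magnitude, with ties broken arbitrarily, and returns $\bar A=\bar U_k\bar\Sigma_k\bar U_k^T$. This defines a *rank-$k$ Ritz approximation* for any subspace of dimension at least $k$, and our main theorem holds in that generality.

**Theorem 3.2.** *Let $\Omega$ be any $n\times k$ matrix with orthonormal columns and $\theta<\pi/2$. Let $\mathcal K$ be any subspace of dimension at least $k$ that contains the columns of $A^{q+1}\Omega$. Its rank-$k$ Ritz approximation satisfies*

$$\|A-\bar U_k\bar\Sigma_k\bar U_k^T\|_2\le\frac53\,\|A-A_k\|_2\left(1+\frac{\sin^2\theta}{1-\sin^2\theta}\right)^{\frac1{2(q+1)}}. \tag{3}$$

See Appendix 6.2 for the proof. Taking the subspace (2) gives the angle bound of [10, Theorem 3.3] with a smaller constant. No eigenvalue gap is assumed. The theorem also allows extra starting vectors, and it allows the approximate cluster eigenvectors used by multi-level MSEIGS.

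The expression in parentheses equals $1/(1-\sin^2\theta)$, which increases with $\sin\theta$. Substituting $\sin\theta\le\|\Delta\|_2/\eta$ therefore gives a bound in terms of the partition.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, if $\|\Delta\|_2<\eta$, then the rank-$k$ Ritz approximation from (2) satisfies*

$$\|A-\bar U_k\bar\Sigma_k\bar U_k^T\|_2\le\frac53\,\|A-A_k\|_2\left(1+\frac{\|\Delta\|_2^2}{\eta^2-\|\Delta\|_2^2}\right)^{\frac1{2(q+1)}}. \tag{4}$$

The second display of [10, Theorem 3.3] comes from the same substitution but drops the term "$1+$". Section 4.2 shows that it is false without this term.

## 4 Comparison and Examples

### 4.1 Comparison with earlier proofs

Table 1 compares our argument with the original and with the shortest proof that we can assemble from the literature. The main saving is that the structural bound, together with the projector theory behind it, is replaced by the single chain (6).

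**Table 1:** Ingredients of three arguments, with $m=q+1$.

| Task | Si et al. [10] | Assembled from [1, 5] | This paper |
|---|---|---|---|
| Control $A^m$ on $\mathcal K^\perp$ | Structural bound, pseudoinverse estimate, comparison of projectors | Oblique projector $\Pi=\Omega(U_k^T\Omega)^{-1}U_k^T$ and the norm theorem for $I-\Pi$ | Pythagoras for the vector $A^mx$ |
| Return from $A^m$ to $A$ | Projector power inequality | Projector power inequality | Scalar Jensen for the same vector |
| Pass to the Ritz approximation | Symmetrization lemma, no truncation | Truncation estimate, matrix Pythagoras twice | Truncation estimate, one quadratic form |
| Constant | $2$, for $PAP$ only | $\sqrt3$ | $5/3$ |

The argument in [10] begins by equating the errors of $\bar A$ and $PAP$. These errors need not agree, since $PAP$ can have rank as large as $k(q+2)$. Our proof bounds the error of $\bar A$ itself.

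### 4.2 The missing term

Let the graph be the disjoint union of a triangle and an edge, with the two components as clusters, and let $k=1$. The eigenvalues are $2,1,-1,-1,-1$, so Theorem 3.1 applies with $[\alpha,\beta]=[-1,1]$, $\eta=1$ and $\Delta=0$. The bound printed in [10],

$$2\,\|A-A_k\|_2\left(\frac{\|\Delta\|_2^2}{\eta^2-\|\Delta\|_2^2}\right)^{\frac1{2(q+1)}},$$

is then zero, although every rank-one approximation has error at least $1$.

In general, the printed expression is $\frac65(\|\Delta\|_2/\eta)^{1/(q+1)}$ times the right side of (4). Corollary 3.3 therefore proves it as printed whenever $(5/6)^{q+1}\le\|\Delta\|_2/\eta<1$.

### 4.3 The iteration count

Lanczos iterations can be counted in more than one way. The count (2), taken from the original proof, cannot be lowered: if the last block is removed, then (3) fails whatever constant replaces $5/3$.

To see this, fix $q$ and let $N\ge6$. Take a path on the vertices $0,\dots,q$, a clique on $C=\{q,\dots,q+N-1\}$, and a loop with $A_{00}=1$. With singleton clusters and $k=1$, we have $D=e_0e_0^T$ and $\Omega=e_0$.

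Write $A=\mathbf 1_C\mathbf 1_C^T+B$. The symmetric matrix $B$ has absolute row sums at most $2$, so $\|B\|_2\le2$. Hence $\sigma\le2$ and $|\lambda_1-N|\le2$. Since $A$ is entrywise nonnegative, we may take $u_1\ge0$. Then $(\mathbf 1_C^Tu_1)^2=\lambda_1-u_1^TBu_1\ge N-4$, and following the path from $0$ to $q$ gives

$$\lambda_1^{q+1}\cos\theta=(A^{q+1}u_1)_0\ge(Au_1)_q\ge\mathbf 1_C^Tu_1-1\ge\sqrt{N-4}-1.$$

Thus $\sigma(\sec\theta)^{1/(q+1)}=o(N)$ as $N\to\infty$.

On the other hand, $\Omega,\dots,A^q\Omega$ are supported on $\{0,\dots,q\}$. A Ritz approximation from their span vanishes on the other $N-1$ vertices. These form a clique, so the error is at least $N-2$.

## 5 Conclusions

The rank-$k$ guarantee for MSEIGS follows from two elementary facts: $A$ is small on the orthogonal complement of the Krylov subspace, and truncation inside that subspace costs at most the optimal error. Arguing from these facts directly removes the four imported lemmas, closes the truncation gap and lowers the constant to $5/3$. We do not know the best constant in (3).

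## 6 Appendix

### 6.1 Proof of Theorem 3.1

*Proof.* Write $[\alpha,\beta]=[c-r,c+r]$, and put $X=RU_k$ and $M=(D-cI)R$. The projector $R$ commutes with $D$, and the hypothesis on $D$ gives $\|M\|_2\le r$. Multiplying $U_k(\Sigma_k-cI)=(D-cI+\Delta)U_k$ on the left by $R$ yields

$$X(\Sigma_k-cI)=MX+R\Delta U_k.$$

Every diagonal entry of $\Sigma_k-cI$ has magnitude at least $r+\eta$. So, in either the spectral or the Frobenius norm,

$$(r+\eta)\|X\|\le\|X(\Sigma_k-cI)\|\le r\|X\|+\|\Delta\|.$$

Hence $\|X\|\le\|\Delta\|/\eta$, which is the claim by (1). □

### 6.2 Proof of Theorem 3.2

*Proof.* Put $m=q+1$ and $\rho=\sigma(\sec\theta)^{1/m}$. We must show that $\|A-\bar A\|_2\le\frac53\rho$.

**Inside $\mathcal K$.** The matrix $\bar A$ is a best rank-$k$ approximation of $PAP$, and $PA_kP$ has rank at most $k$. Therefore

$$\|PAP-\bar A\|_2\le\|P(A-A_k)P\|_2\le\sigma\le\rho. \tag{5}$$

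**Orthogonal to $\mathcal K$.** Let $x=\sum_i x_iu_i$ be a unit vector orthogonal to $\mathcal K$, and let $y=A^mx$. Then $\Omega^Ty=(A^m\Omega)^Tx=0$. Thus $y=Ry$, and (1) gives $\|U_k^Ty\|\le\|y\|\sin\theta$. Using Jensen's inequality with weights $x_i^2$, followed by this bound, we get

$$\|Ax\|^{2m}=\Big(\sum_i\lambda_i^2x_i^2\Big)^m\le\sum_i\lambda_i^{2m}x_i^2=\|y\|^2\le\frac{\|y\|^2-\|U_k^Ty\|^2}{\cos^2\theta}=\frac{\sum_{i>k}\lambda_i^{2m}x_i^2}{\cos^2\theta}\le\rho^{2m}. \tag{6}$$

So $\|Ax\|\le\rho\|x\|$ for every $x\perp\mathcal K$.

**Combining the two.** Write an arbitrary unit vector as $z=v+x$ with $v\in\mathcal K$ and $x\perp\mathcal K$. Since $\bar Ax=0$,

$$z^T(A-\bar A)z=v^T(PAP-\bar A)v+(2v+x)^TAx.$$

Apply (5), (6) and Cauchy–Schwarz, and then the inequality $ab\le\frac16a^2+\frac32b^2$:

$$|z^T(A-\bar A)z|\le\rho\big(\|v\|^2+\|2v+x\|\,\|x\|\big)\le\rho\Big(\|v\|^2+\frac{4\|v\|^2+\|x\|^2}{6}+\frac32\|x\|^2\Big)=\frac53\rho.$$

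As $A-\bar A$ is symmetric, its spectral norm is the maximum of the left side over unit vectors $z$. This proves (3). □
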